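# A Sharp Threshold for Structured Sparsity via Learned Lasso Weights under Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

A prior on the penalty weights of an adaptive Lasso can express any sparsity structure while leaving the $\ell_1$ penalty in place. We ask how many observations this saves in the noiseless linear model with a standard Gaussian design, $p$ variables and $k$ nonzero coefficients, where $p^c\le k\le p^{1-c}$. Suppose the structure shortens the description of the support by a factor $m$, and let
$$n_*=k\max\Big\{1,\;2\big(\sqrt{\log(p/k)}-\sqrt{\log m}\big)_+^2\Big\}.$$
For every such structure we give a discrete hierarchical prior under which block coordinate descent recovers any fixed structured signal, with high probability, from $(1+\epsilon)n_*$ observations and $O(\log^2p)$ weighted $\ell_1$ problems. For groups of size $m$ this is optimal. No rule for choosing the weights succeeds with $(1-\epsilon)n_*$ observations and polylogarithmically many problems, provided it sees a design column only when that variable becomes active. The lower bound also covers joint proximal iterations of similar length that activate similarly few variables. Thus learned weights need asymptotically one observation per unknown once $m\ge p/k$. For groups with $\log p\ll m\le(p/k)^{1-c}$, these procedures need order $\log p$ times as many observations as the Group Lasso.

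## 1 Introduction

Analysts often know more about a regression vector than that it is sparse. Its nonzero entries may come in groups, occupy stretches of time, or follow a hierarchy of interactions. Such knowledge can reduce the number of observations needed. The classical way to use it is to design a penalty for the structure, as in the Group Lasso (Yuan and Lin, 2006). Each new structure then brings a new nonsmooth function and a new proximal operator.

Wycoff, Singh, Arab and Donato (2024) propose a single method for all structures. They keep the weighted $\ell_1$ penalty of the adaptive Lasso (Zou, 2006), give the weights a joint prior $p_\lambda$, and optimize coefficients and weights together. For a regression loss, their problem is
$$\min_{\beta,\ \lambda>0}\ \mathcal L(X\beta)+\sum_{j=1}^p\big[\tau\lambda_j|\beta_j|-\log\lambda_j\big]-\log p_\lambda(\lambda).\tag{1}$$
Their theory treats independent priors in fixed dimension. They leave open which structures benefit from this approach, and when another penalty would do better.

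We study these questions in the standard benchmark for sample size. We observe $y=X\beta^\circ$, where $X\in\mathbb R^{n\times p}$ has independent $N(0,1)$ entries. A *structure* is any family $\mathcal F$ of subsets of $\{1,\dots,p\}$ of size at most $k$, one of which contains the support of $\beta^\circ$. We say that it has *compression* $m\in[1,k]$ if
$$\log|\mathcal F|\le\frac km\log\frac{ep}{k}.\tag{2}$$
Every structure has compression $1$, and unions of $k/m$ disjoint groups of size $m$ have compression $m$. Put
$$\ell=\log(p/k),\qquad \mu_*=\big(\sqrt{2\ell}-\sqrt{2\log m}\big)_+,\qquad n_*=k\max\{1,\mu_*^2\}.\tag{3}$$
As $m$ grows from $1$ to $p/k$, $n_*$ falls from the usual $\ell_1$ threshold $2k\ell$ to the number of unknowns $k$.

For $p^c\le k\le p^{1-c}$, our contributions are the following.

1. For every structure, we construct a discrete prior under which block coordinate descent on (1) recovers $\beta^\circ$ exactly, with high probability, from $(1+\epsilon)n_*$ observations. The nonzero coefficients are fixed but arbitrary (Theorem 2).
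2. For groups of size $m$, we show that $(1-\epsilon)n_*$ observations do not suffice under any prior or any other rule for setting the weights. The rule may use unlimited computation. It is restricted to seeing the columns of variables that become active, to $e^{o(\sqrt{\log p})}$ steps, and to activating $ke^{o(\sqrt{\log p})}$ variables in all. The last restriction is automatic when the steps are exact weighted Lasso solves (Theorem 3 and Corollary 4).
3. We bound the law of a failed weighted basis pursuit solution by laws of coordinatewise soft thresholding, for all events and up to a factor polynomial in $p$ (Lemma 1). This lets us follow rare activations when the data are reused.

The form of $n_*$ has a simple heuristic explanation. If the nonzero coefficients are equal, each true variable has a standardized correlation with $y$ that is roughly $N(\sqrt{n/k},1)$. A weighted $\ell_1$ solution has at most $n$ nonzero entries, so a typical variable must pass a threshold near $\sqrt{2\ell}$. The prior learns nothing about a group until one of its $m$ members passes. This requires $\sqrt{n/k}+\sqrt{2\log m}\ge\sqrt{2\ell}$. After that, the prior can spread the discovery to the rest of the group.

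Section 2 reviews earlier work and fixes conventions. Section 3 constructs the prior and states the comparison lemma. Section 4 gives the two bounds, Section 5 applies them to common structures, and Section 6 concludes. Complete proofs are in the appendices.

## 2 Preliminaries and Background

### 2.1 Sample Sizes for Structured Sparsity

When $k=o(p)$, unweighted $\ell_1$ minimization needs about $2k\ell$ Gaussian observations (Donoho and Tanner, 2009; Chandrasekaran et al., 2012). Methods built for a given structure can do better. Baraniuk et al. (2010) and Huang et al. (2011) obtain bounds governed by $k+\log|\mathcal F|$ using structured projections or greedy steps.

For $s$ active groups among $G$ disjoint groups of size $m$, the Group Lasso succeeds with about $s(\sqrt{2\log G}+\sqrt m)^2+sm$ observations (Rao et al., 2012). This is $(2+o(1))k$ once $m\gg\log p$. For $k$ proportional to $p$, Donoho et al. (2013) find that message passing with block James–Stein shrinkage approaches $k$ observations as the blocks grow. All of these methods pool the correlations of inactive variables, which a weight update based on $|\beta|$ does not do.

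### 2.2 Reweighted $\ell_1$ Penalties

Candès et al. (2008) introduced iterative reweighting of the $\ell_1$ norm, and Wycoff et al. (2024) identify it as block coordinate descent on (1). Weights shared within groups appear in Garrigues and Olshausen (2010) and Ahmad and Schniter (2015). Khajehnejad et al. (2011) prove that one reweighting improves the $\ell_1$ threshold for certain amplitude distributions. Takeuchi (2024) and Morita et al. (2026) obtain thresholds for related unstructured methods by state evolution. We are not aware of a published sharp threshold for structured weight learning, or of a lower bound for arbitrary reweighting rules.

The difference of square roots in (3) is familiar from sparse detection (Donoho and Jin, 2004). Our lower bound borrows the sampling argument of Clarkson and Shor (1989) and the idea of sample compression (Littlestone and Warmuth, 1986).

### 2.3 Weighted Problems and Their Certificates

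Limits are taken as $p\to\infty$. We write $X_j$ for a column of $X$, $\|\cdot\|$ for the Euclidean norm, $\phi$ and $\bar\Phi$ for the standard normal density and upper tail, and $\eta(x;\theta)=(|x|-\theta)_+\operatorname{sgn}x$.

A *weighted problem* is
$$\min_\beta\ \mathcal L(X\beta)+\sum_j\lambda_j|\beta_j|,\qquad 0<\lambda_j<\infty.\tag{4}$$
Either $\mathcal L$ is differentiable, strictly convex and bounded below, or it is the constraint $X\beta=y$. The second case is *basis pursuit*. *The solution* is the minimizer with fewest nonzero entries, with remaining ties broken by a fixed order on supports. Its active columns are linearly independent, so there are at most $n$ of them.

A *certificate* is a vector $\nu\in-\partial\mathcal L(X\beta)$ such that $|\langle X_j,\nu\rangle|\le\lambda_j$ for all $j$, and $\langle X_j,\nu\rangle=\lambda_j\operatorname{sgn}\beta_j$ on the support. We use two standard facts.

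**(F1)** Deleting inactive columns does not change the solution. Neither does adding columns that satisfy the certificate inequality strictly, because every minimizer of the enlarged problem vanishes on them.

**(F2)** Almost surely, $y$ is not in the span of fewer than $n$ columns unless they include all of $\operatorname{supp}\beta^\circ$. Hence a basis pursuit solution other than $\beta^\circ$ has exactly $n$ nonzero entries, omits part of $\operatorname{supp}\beta^\circ$, and has a unique certificate.

For differentiable $\mathcal L$ the certificate is always unique.

## 3 Joint Optimization under a Structured Prior

### 3.1 A Prior for Any Structure

Let $\mathcal F$ have compression $m$. Replacing $m$ by $\min\{m,p/k\}$ preserves (2) and does not change $n_*$, so in this construction we assume $m\le p/k$. Set
$$T=\lceil3\ell^2\rceil,\qquad D=\lceil\ell^3\rceil,\qquad\kappa=\ell^{12}/m.$$

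The hyperparameter is $\gamma=(\gamma_1,\dots,\gamma_T)$, where each $\gamma_t$ is a list of at most $2D$ members of $\mathcal F$. Let $I(\gamma_t)$ be their intersection, with $I=\emptyset$ for the empty list. A list of length $d$ has *price*
$$\operatorname{pr}(\gamma_t)=|I(\gamma_t)|/k+d/D.$$
With $U(\gamma)=\bigcup_tI(\gamma_t)$, the weights are
$$\lambda_j(\gamma)=\frac1p+\exp\Big(\kappa\sum_t\operatorname{pr}(\gamma_t)\Big)\,\mathbf 1\{j\notin U(\gamma)\}.$$
So freeing a set of variables from the penalty raises the penalty on all the others. Give $\gamma$ prior mass proportional to $\prod_j\lambda_j(\gamma)^{-1}$. The logarithms in (1) then cancel, and for noiseless data the problem becomes
$$\min_{\beta,\gamma}\ \sum_j\lambda_j(\gamma)|\beta_j|\quad\text{subject to}\quad X\beta=y.\tag{5}$$

### 3.2 Block Coordinate Descent

**Algorithm 1.** Start with all lists empty. For $t=1,\dots,T$:

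1. Minimize (5) over $\beta$. If the solution has fewer than $n$ nonzero entries, return it.
2. Minimize (5) over $\gamma_t$. Equivalently, with $U$ the current union, minimize
$$e^{\kappa\operatorname{pr}(\gamma_t)}\,\big\|\beta_{(U\cup I(\gamma_t))^c}\big\|_1.\tag{6}$$

The prior does not depend on $n$, $X$ or the sizes of the coefficients. For disjoint groups, step 2 sorts the groups by their $\ell_1$ mass outside $U$ and takes the best initial segment, so the algorithm runs in polynomial time. For a general structure, step 2 may be computationally hard.

### 3.3 Comparison with Soft Thresholding

Near $n_*$, the evidence available to step 2 may come from a fraction of only about $1/m$ of the true variables. We therefore need a very fine description of a failed solution.

For $\sigma,\theta>0$, let $P_{\sigma,\theta}$ be the law of the vector with entries
$$\beta_j=\eta(\beta_j^\circ+\sigma g_j;\ \sigma\theta\lambda_j),\qquad g\sim N(0,I_p).$$
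Let $\mathcal X$ be the event that all $n$ singular values of $X$ lie in $[\sqrt p/2,\,2\sqrt p]$. Its probability tends to one if $n=o(p)$.

**Lemma 1.** *Let $p$ be sufficiently large and $n\le p/10$. Fix $\beta^\circ\in\mathbb R^p$ and $\lambda\in[p^{-2},1]^p$, and let $\hat\beta$ be the weighted basis pursuit solution. For every Borel set $\mathcal E$,*
$$P\big(\mathcal X,\ \hat\beta\ne\beta^\circ,\ \hat\beta\in\mathcal E\big)\le p^{16}\sup_{\sigma,\theta>0}P_{\sigma,\theta}\big(\beta\in\mathcal E,\ \|\beta\|_0=n,\ \|\beta-\beta^\circ\|^2\ge n\sigma^2\big).$$

*Proof outline.* For a fixed support and fixed signs, both densities can be computed and compared. See Appendix A.

**Remark.** Soft thresholding is known to describe the Lasso asymptotically (Bayati and Montanari, 2012; Thrampoulidis et al., 2015), and calculations with a fixed support underlie the face counts of Donoho and Tanner (2009). The feature of Lemma 1 that we need is its validity for every event, however rare.

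## 4 Statistical Properties

### 4.1 Recovery for Every Structure

**Theorem 2.** *Fix $c,\epsilon\in(0,1)$ and let $k\le p^{1-c}$. Let $\mathcal F$ be any structure with compression $m$, and let $\beta^\circ$ be any fixed vector supported in a member of $\mathcal F$. If $n\ge(1+\epsilon)n_*$, then Algorithm 1 returns $\beta^\circ$ with probability tending to one. The convergence is uniform in $\mathcal F$ and $\beta^\circ$.*

*Proof outline.* By Lemma 1, a failure forces at least $k/\ell^2$ penalized true variables to be strong relative to the effective noise. Their rare activations outweigh the false activations in any member of $\mathcal F$. Step 2 therefore frees many true variables, and the intersections keep it from freeing many false ones. This cannot happen $T$ times. See Appendix B.

### 4.2 A Limit for Every Prior

A *weight-learning procedure* knows $y$ and the structure, and may be randomized. At each step it chooses weights $\lambda\in(0,\infty)^p$ and does one of two things.

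- In a *solve step*, it chooses a problem (4). The variables in the support of the solution *enter*.
- In a *threshold step*, it chooses $\nu\in\mathbb R^n$. The variables with $|\langle X_j,\nu\rangle|\ge\lambda_j$ *enter*.

It then sees the indices and full columns of the variables that have entered. From these it can compute the solution of a solve step. All its choices are arbitrary measurable functions of what it has seen.

Block coordinate descent on (1), with a loss as in (4) and any prior that does not depend on $X$, consists of solve steps.

The joint proximal iteration of Wycoff et al. (2024), started at $\beta=0$ with such a prior, consists of threshold steps when its step sizes depend only on what has been seen. To see this, take $\nu=-\nabla\mathcal L(X\beta)$ or a minibatch version of it. A zero coefficient stays at zero when $|\langle X_j,\nu\rangle|$ is below a known threshold, and in that case its updated weight does not depend on $X_j$.

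**Theorem 3.** *Fix $c,\epsilon\in(0,1)$. Partition the variables into groups of size $m$. Let $S$ be the union of $k/m$ groups chosen uniformly at random, and let $\beta^\circ=\mathbf 1_S$. Suppose that $p^c\le k\le M\le p^{1-c}$ and*
$$\mu_M:=\sqrt{2\log(p/M)}-\sqrt{2\log m}\ \ge c,\qquad n\le(1-\epsilon)\,k\mu_M^2.$$
*Consider any weight-learning procedure with $T$ steps, where $\log T=o(\mu_M\sqrt{\log p})$, and any estimator $\hat\beta$ computed from what it has seen. With probability tending to one, either more than $M$ variables enter or both of the following hold:*

1. *At most $2k/\log^3p$ variables of $S$ enter.*
2. *$|\langle\hat\beta,\beta^\circ\rangle|\le o(1)\,\|\hat\beta\|\,\|\beta^\circ\|$.*

*Proof outline.* A true group can be found in two ways. The procedure may give it unusually low weights, or one of its variables may enter despite ordinary weights. The first is rare because the procedure does not know where the group is. The second is rare because entry requires a large Gaussian deviation, and a sampling argument shows that the variables in one solve step cannot help each other much. See Appendix C.

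## 5 Applications to Common Structures

### 5.1 Groups and Overlapping Groups

**Corollary 4.** *Fix $c,\epsilon\in(0,1)$ and $C\ge1$. Take at most $p^C$ groups of size $m$, possibly overlapping, some of which partition the variables. Let $\mathcal F$ consist of the unions of at most $s$ groups, where $k=sm$ satisfies $p^c\le k\le p^{1-c}$. Define $n_*$ by (3).*

1. *If $n\ge(1+\epsilon)n_*$, then Algorithm 1, run with the compression of $\mathcal F$, recovers each fixed signal in the structure with probability tending to one.*
2. *Let $n\le(1-\epsilon)n_*$. Consider a weight-learning procedure that takes $e^{o(\sqrt{\log p})}$ steps and lets at most $ke^{o(\sqrt{\log p})}$ variables enter. Then some signal in the structure is recovered with probability tending to zero. The bound on entries is automatic if all steps are solve steps.*

*Proof.* Since $\log|\mathcal F|\le s\log(p^C+1)$, the structure has compression $\max\{1,m/C'\}$ for a constant $C'$. This substitution changes $\sqrt{\log m}$ by $O(1)$ if $m\le\sqrt{p/k}$, and by $o(1)$ otherwise. So it changes $n_*$ by a factor $1+o(1)$, and Theorem 2 gives part 1.

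For part 2, first suppose $n<k$. Put independent Gaussian coefficients on a support of size $k$. Their law given $(X,y)$ has no atoms, so exact recovery has probability zero.

If $n\ge k$, then $\mu_*>1$. For $M=ke^{o(\sqrt{\log p})}$ we have $\mu_M=\mu_*-o(1)$, so Theorem 3 applies to the partition, with $c/2$ and $\epsilon/2$. In both cases, averaging gives a fixed signal for which recovery fails. Finally, each solve step admits at most $n\le2k\ell$ variables. ∎

The corollary includes $s$ intervals of length $m$ at unknown positions in a time series, when $m$ divides $p$. For disjoint groups with $m\gg\log p$, the leading terms compare as follows.

| Group size | Threshold for learned weights | Sufficient for the Group Lasso |
|---|---|---|
| $m=(p/k)^{o(1)}$ | $2k\log(p/k)$ | $2k$ |
| $m=(p/k)^{x}$, $0<x<1$ | $2(1-\sqrt x)^2\,k\log(p/k)$ | $2k$ |
| $m\ge p/k$ | $k$ | $2k$ |

### 5.2 Hierarchical Second Order Models

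Consider all linear, quadratic and interaction terms of $P$ factors, of which $a$ are active. Then $p=P(P+3)/2$, $k=a(a+3)/2$ and $|\mathcal F|=\binom Pa$, so the structure has compression $k/a$.

Let $a=P^x$ with $0<x<1$. For $x<2/3$, Theorem 2 multiplies the $\ell_1$ sample size $2k\ell$ by $\big(1-\sqrt{x/(2-2x)}\big)^2$, which is about $0.09$ at $x=1/2$. For $x>2/3$, $(1+\epsilon)k$ observations suffice. These are upper bounds only. They concern this support structure under an independent Gaussian design, not a design formed from products of covariates.

## 6 Discussion

### 6.1 Summary

In the noiseless Gaussian model, a prior on the penalty weights achieves sample size $n_*$ for every structure with compression $m$. For groups of size $m$, no weight-learning procedure within the budgets of Corollary 4 improves on it.

### 6.2 Conclusions

Whether one $\ell_1$ method can replace a dedicated penalty depends on how $m$ compares with $p/k$. When $m\ge p/k$, learned weights need asymptotically no more observations than if the support were known. For groups polynomially smaller than $p/k$ but much larger than $\log p$, a short and sparse run loses a logarithmic factor to the Group Lasso, whatever the prior. To avoid this loss, a method must run longer, activate many more variables, or use information about inactive ones.

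### 6.3 Future Work

Our prior is discrete, and its constants are chosen for the proof. We have not shown that a smooth prior with simultaneous gradient updates attains $n_*$. The results are asymptotic, and Theorem 2 does not treat noise or correlated designs. It also remains to find the exact threshold of individual structures other than groups, which may lie below $n_*$.

## Appendix A: Extended Proof for Section 3

We prove Lemma 1. Suppose $\hat\beta\ne\beta^\circ$. By (F2), its support $B$ has size $n$, and $b=\beta^\circ_{B^c}\ne0$. Put
$$h=\hat\beta-\beta^\circ,\qquad z=(\lambda_j\operatorname{sgn}\hat\beta_j)_{j\in B},\qquad\nu=X_B^{-\top}z,\qquad\theta=1/\|\nu\|.$$
Since $p^{-2}\le\|X^\top\nu\|\le\sqrt p$, we have $1/2\le\theta\le p^3$ on $\mathcal X$.

Let $\sigma=\|h\|/\chi$, where $\chi^2$ is an independent chi-squared variable with $n$ degrees of freedom. At the cost of an absolute constant factor in probability, we may restrict to
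$$n\sigma^2\le\|h\|^2\le2n\sigma^2.\tag{7}$$

**The density for basis pursuit.** Fix $B$ and the signs, and hence $b$ and $z$. Let $u=b/\|b\|$ and $w=X_{B^c}u$. The only feasible vector supported in $B$ has $h_B=\|b\|X_B^{-1}w$.

The matrix $[X_B,w]$ is standard Gaussian of size $n\times(n+1)$. Its kernel is a uniformly random line, spanned by $(h_B,-\|b\|)$. Therefore $h_B$ has the multivariate Cauchy density
$$\frac{\Gamma(\frac{n+1}2)}{\pi^{(n+1)/2}}\,\frac{\|b\|}{\|h\|^{n+1}}.$$

Next, $[X_B,w]^\top\nu=(z,v)$, where $v=\langle h_B,z\rangle/\|b\|$. Given its kernel, this matrix acts on the orthogonal complement as a square standard Gaussian matrix. For such a matrix $W$ and a fixed unit vector $e$, the variable $\|W^{-\top}e\|^{-2}$ is chi-squared with one degree of freedom. So, given $h_B$, the variable $\theta$ has density $2\rho\,\phi(\rho\theta)$, where $\rho^2=\|z\|^2+v^2$.

Given $X_B$ and $w$, we have $\theta X_{B^c}^\top\nu=\theta vu+g^\perp$, where $g^\perp$ is standard Gaussian on $u^\perp$. Optimality requires this vector to lie in the box $K=\prod_{j\notin B}[-\theta\lambda_j,\theta\lambda_j]$. Define
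$$\psi(x)=\phi(x)\,P(xu+g^\perp\in K),\qquad \Xi=(2\pi\sigma^2)^{-n/2}\exp\Big(-\frac{\|h\|^2}{2\sigma^2}-\frac{\theta^2\|z\|^2}2\Big).$$
Multiply the three factors above by the conditional density of $\sigma$. On the event that the box condition holds, $(h_B,\theta,\sigma)$ has density
$$\frac{4\,\Gamma(\frac{n+1}2)}{\sqrt\pi\,\Gamma(\frac n2)}\,\frac{\rho\|b\|}{\|h\|\sigma}\,\Xi\,\psi(\theta v)\ \le\ \frac{2\rho\|b\|}{\sigma^2}\,\Xi\,\psi(\theta v),\tag{8}$$
where the inequality uses (7).

**The density for soft thresholding.** Under $P_{\sigma,\theta}$, on the same support and signs, $h_B$ has density
$$P(b/\sigma+g_{B^c}\in K)\prod_{j\in B}\frac1\sigma\phi\Big(\frac{h_j}\sigma+\theta z_j\Big)=\Xi\int\psi(x)\,e^{\|b\|(x-\theta v)/\sigma}\,dx.\tag{9}$$

**Comparison.** We may assume $\psi(\theta v)>0$. Then $|v|\le\sqrt p$ and $\rho\le\sqrt{2p}$. Let $\delta=p^{-8}$, and consider the interval of $x$ given by
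$$|x-(1-\delta)\theta v|\le\delta\theta p^{-2}.$$
The box $K$ is convex and contains the centered ball of radius $\theta p^{-2}$. Hence its section at $x$ contains $(1-\delta)$ times its section at $\theta v$. Shrinking a set by the factor $1-\delta$ multiplies its Gaussian measure by at least $(1-\delta)^p$.

On this interval we also have $|x-\theta v|\le2p^{-9/2}$, $|\theta v|\le p^{7/2}$ and $\|b\|/\sigma\le\sqrt{2n}$. So the integrand in (9) is at least $\psi(\theta v)/2$ there, and the integral is at least $p^{-10}\psi(\theta v)/2$. It follows that (8) is at most $p^{11}\|b\|/\sigma^2$ times (9).

By (7),
$$\|b\|\le f(\sigma):=\sum_j|\beta_j^\circ|\,\mathbf 1\{|\beta_j^\circ|\le\sigma\sqrt{2n}\}.$$
The function $f$ does not depend on $B$, and $\int_0^\infty f(\sigma)\sigma^{-2}d\sigma\le p\sqrt{2n}$.

Now integrate over those $h_B$ that give the prescribed signs, membership in $\mathcal E$, and (7). Sum over supports and signs. Then integrate over $\sigma>0$ and $\theta\le p^3$. The total factor is $O(p^{11}\cdot p^{3/2}\cdot p^3)$, which is at most $p^{16}$. ∎

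## Appendix B: Extended Proof for Section 4.1

We prove Theorem 2. In this appendix, $c_0$ denotes positive constants depending only on $c$ and $\epsilon$. Note that $\log p=O(\ell)$.

The first round is unweighted basis pursuit. This recovers a fixed $k$-sparse vector with probability tending to one when $\sqrt n-\sqrt{2k\ell+5k/4}\to\infty$ (Chandrasekaran et al., 2012). We may therefore assume
$$(1+\epsilon)n_*\le n\le(2+\epsilon)k\ell.$$
Define $a_*>0$ by $a_*^2=(1+\epsilon/4)\max\{1,\mu_*^2\}$. The bounds on $n$ give
$$\mu_*+c_0\le a_*\le(1-c_0)\sqrt{2\ell},\qquad\log m\ge c_0\ell.\tag{10}$$
In particular $\kappa T\to0$. Put $s=k/m\ge1$, and fix $S\in\mathcal F$ containing the support of $\beta^\circ$. There are $e^{O(s\ell^6)}$ values of $\gamma$.

### B.1 What a Failed Solution Looks Like

**Lemma 5.** *With probability tending to one, the following holds for every $\gamma$ whose set $U=U(\gamma)$ satisfies $|U\setminus S|\le7k/\ell$. Let $\beta$ be the basis pursuit solution with weights $\lambda(\gamma)$, and put $J=(U\cup S)^c$ and $A=\|\beta_J\|_1$. If $\beta\ne\beta^\circ$, then $A>0$ and:*

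*(i) $\|\beta_{S'\cap J}\|_1\le(\ell^8/m)A$ for every $S'\in\mathcal F$.*

*(ii) $\|\beta_{S\setminus(U\cup I)}\|_1>3\kappa A$ for every list whose intersection $I$ satisfies $|(I\cap S)\setminus U|<k/(2\ell^2)$.*

*Proof.* Fix $\gamma$. Rescale the weights to equal $1$ off $U$. They then lie in $[p^{-2},p^{-1}]$ on $U$.

We show that under every $P_{\sigma,\theta}$, the probability that $\|\beta\|_0=n$, $\|\beta-\beta^\circ\|^2\ge n\sigma^2$ and the conclusion fails is at most $e^{-s\ell^7/2}$. Lemma 1 and a union bound over $\gamma$ then finish the proof. By (10), events of probability $e^{-c_0n}$ are negligible for this purpose. The conclusion is scale invariant, so we rescale $\beta^\circ$ and take $\sigma=1$.

We use three elementary estimates for the overshoot $O=(|g_1|-x)_+$ as $x\to\infty$:
$$E e^{O}\le1+P(O>0),\qquad Ee^{O^2/4}=1+o(P(O>0)),\qquad P(O\ge1/x)\ge c_0P(O>0).\tag{11}$$
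The first two follow from $P(O>v\mid O>0)\le e^{-xv-v^2/2}$. The third follows from Mills' ratio.

*The threshold.* Let $q=2\bar\Phi(\theta)$. Since $|U\cup S|\le(1+o(1))k$, the condition $\|\beta\|_0=n$ requires between $c_0n$ and $n$ active variables in $J$. This number is binomial with mean $|J|q$. By Chernoff's bound we may assume $c_0n\le|J|q\le2n$. Therefore
$$\theta=\sqrt{2\ell}+o(1),\qquad kq=O(s\ell),$$
where the second estimate uses $m\le p/k$.

*False variables.* By the first and third estimates in (11), outside a negligible event,
$$k/\ell\le A\le k\ell^2.$$
For each $S'\in\mathcal F$, the first estimate also gives
$$P\big(\|\beta_{S'\cap J}\|_1>s\ell^7\big)\le e^{-s\ell^7+kq}.$$
A union bound over $\mathcal F$ proves (i).

*Many true variables are strong.* Split $S\setminus U$ into $S^+$, where $|\beta_j^\circ|>a_*$, and the remainder $S^-$. Suppose that $|S^+|\le k/\ell^2$, and fix a small $\delta>0$.

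On $S^-$ we have $|\beta_j|\le(|g_j|-(\theta-a_*))_+$, and $\theta-a_*\to\infty$ by (10). The second estimate in (11) therefore gives $\|\beta_{J\cup S^-}\|^2\le\delta n$ outside a negligible event.

On $U\cup S^+$ we have $|\beta_j-\beta_j^\circ|\le|g_j|+\theta\lambda_j$, and the sum of $\theta^2\lambda_j^2$ over this set is $o(k)$. So, outside a negligible event, the squared error on this set is at most $|U\cup S^+|+\delta n$.

Since $a_*\ge1$, these bounds give
$$\|\beta-\beta^\circ\|\le\sqrt{\delta n}+\sqrt{a_*^2|U\cup S|+\delta n}.$$
But $a_*^2|U\cup S|\le(1+o(1))\frac{1+\epsilon/4}{1+\epsilon}\,n$. For $\delta$ small in terms of $\epsilon$, the error is less than $\sqrt n$, which is excluded. We may thus assume $|S^+|>k/\ell^2$.

*Strong variables are noticed.* Since $\sqrt{2\ell}-\mu_*=\sqrt{2\log m}$, (10) shows that each $j\in S^+$ satisfies
$$P(|\beta_j|\ge1/\theta)\ge\bar\Phi(\theta-a_*+1/\theta)\ge\bar\Phi\big(\sqrt{2\log m}-c_0\big)\ge e^{c_0\sqrt\ell}/m.$$
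For $I$ as in (ii), we have $|S^+\setminus I|\ge k/(2\ell^2)$. After decreasing $c_0$, Chernoff's bound gives
$$\|\beta_{S^+\setminus I}\|_1\ge se^{c_0\sqrt\ell}>3s\ell^{14}\ge3\kappa A,$$
except with probability $\exp(-se^{c_0\sqrt\ell})$. A union bound over the lists proves (ii). ∎

### B.2 Progress of the Iteration

Work on the event of Lemma 5. Suppose round $t$ starts with
$$|U\setminus S|\le2(t-1)k/D,$$
which is at most $7k/\ell$, and produces $\beta\ne\beta^\circ$. Let the chosen list have length $d$, intersection $I$ and price $\operatorname{pr}$. By (i),
$$\|\beta_{J\setminus I}\|_1\ge(1-\ell^8/m)A\ge e^{-\kappa/D}A.\tag{12}$$

First compare with the list $(S)$. Optimality in (6) gives
$$e^{\kappa\operatorname{pr}}\Big(e^{-\kappa/D}A+\|\beta_{S\setminus(U\cup I)}\|_1\Big)\le e^{\kappa(1+1/D)}A.$$
Hence $\operatorname{pr}\le1+2/D$, so that $d\le D+2<2D$. It also follows that $\|\beta_{S\setminus(U\cup I)}\|_1\le3\kappa A$. By (ii), the round adds at least $k/(2\ell^2)$ new members of $S$ to $U$. In particular, the list is not empty.

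Next compare with the chosen list extended by $S$, whose intersection is $I\cap S$. The extension changes the price by $1/D-|I\setminus S|/k$. By (12), it multiplies the $\ell_1$ mass in (6) by at most $e^{\kappa/D}$. Optimality therefore gives $|I\setminus S|\le2k/D$, which preserves the bound on $|U\setminus S|$.

Since $Tk/(2\ell^2)>k$, some round produces $\beta^\circ$. By (F2), the algorithm stops at the first such round and not earlier. ∎

## Appendix C: Extended Proof for Section 4.2

We prove Theorem 3. Fix the procedure's random seed, and set
$$L=\log p,\qquad G=p/m,\qquad s=k/m,\qquad r=\lceil s/L^3\rceil,\qquad M_1=ML^3,$$
$$\mu=(1-\epsilon/3)\mu_M,\qquad\Theta=\exp\Big(\epsilon^2\mu_M\sqrt{2\log(p/M)}\,/128\Big).$$
The assumptions give $n\le2kL$ and $TL=\Theta^{o(1)}$.

We call the vector $\nu$ of a threshold step its certificate. Then (F1) holds for both kinds of step. We will also run the procedure on modified matrices. If such a run becomes undefined, it is continued arbitrarily.

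### C.1 Certificates Are Small

At any step, rank the variables by increasing weight, breaking ties by index, and let $i_j$ be the rank of $j$. Call $\nu$ *small* if $\nu=0$ or
$$\bar\Phi(\lambda_j/\|\nu\|)\le M_1/i_j\quad\text{for all }j.$$

**Lemma 6.** *With probability tending to one, the following holds at every step before which at most $M$ variables have entered. Every $\nu$ satisfying $|\langle X_j,\nu\rangle|\le\lambda_j$ for all but at most $M$ variables $j\notin S$ is small.*

*Proof.* We use the $\epsilon$-net bound for halfspaces (Blumer et al., 1989). If $Nq\ge2$, the probability that $N$ independent, identically distributed points in $\mathbb R^n$ miss some open halfspace of measure at least $q$ is at most $2(2N+1)^{n+1}2^{-Nq/2}$.

Condition on $S$ and $X_S$. By (F1), the weights at step $t$ are determined by the set $W$ of earlier entrants and their columns: one simply reruns the procedure with only those columns available.

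Fix $t$, a rank $i>M_1$, and sets $W$ and $E$ of size at most $M$. Given $X_W$, consider the $i$ variables of lowest weight in the rerun. At least $i-3M\ge i/2$ of them lie outside $W\cup E\cup S$, and their columns are independent standard Gaussian vectors. They miss some halfspace of measure at least $M_1/i$ with probability at most $2(3p)^{n+1}2^{-M_1/4}$. The sum over the at most $Tp(p+1)^{2M}$ choices tends to zero.

Outside these events, suppose $\bar\Phi(\lambda_j/\|\nu\|)>M_1/i_j$, and let $E$ be the set of exceptions for $\nu$. Then some $j'\notin E\cup S$ satisfies $\langle X_{j'},\nu\rangle>\lambda_j\ge\lambda_{j'}$. This is a contradiction. ∎

The function $\varphi(x)=\bar\Phi(\bar\Phi^{-1}(x)-\mu)$ is increasing and concave, with $\varphi(0)=0$ and $\varphi(x)\ge x$. Also, for large $p$,
$$\bar\Phi^{-1}(M_1/p)-\mu\ge\sqrt{2\log m}+\epsilon\mu_M/4.$$
Using $2\bar\Phi(x)\le e^{-x^2/2}$, we obtain $1/p\le2\varphi(M_1/p)\le1/(m\Theta^4)$.

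Consequently, if $\nu$ is small and $Z\sim N(\xi,I_n)$ with $\|\xi\|\le\mu$, then
$$P\big(|\langle Z,\nu\rangle|\ge\lambda_j\big)\le\frac p{i_j}\,2\varphi(M_1/p)\le q_j:=\frac{p}{i_j\,m\Theta^4}.\tag{13}$$
The numbers $q_j$ are at least $1/p$ and depend only on the weights.

Call a group *heavy* at a step if the sum of $q_j$ over its members exceeds $\Theta^{-2}$. Since $\sum_jq_j\le G\Theta^{-4}(1+L)$, at most $G/\Theta$ groups are heavy at any step.

### C.2 Simultaneous Entry Is Unlikely

**Lemma 7.** *Let $H\subset S$ with $|H|\ge k/2$. Condition on $S$, $y$ and $X_{H^c}$, and suppose that $\xi=|H|^{-1}\sum_{j\in H}X_j$ has norm at most $\mu$. Fix a step and a set $R\subset H$ with $|R|\le r$. Carry out the step with the columns in $H\setminus R$ deleted. The probability that all of $R$ enters and the certificate is small is at most $\prod_{j\in R}12q_j$.*

*Proof.* Call this event $\mathcal E$. First consider the law $Q$ under which the columns in $R$ are independent $N(\xi,I_n)$ vectors. For a threshold step, (13) gives $Q(\mathcal E)\le\prod_{j\in R}q_j$.

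For a solve step, draw $N_j=\lceil1/(2q_j)\rceil$ independent copies of each column $j\in R$. Call a choice of one copy for each $j$ *isolated* if $\mathcal E$ holds for it and every unchosen copy satisfies its certificate inequality strictly. By (13), a given choice is isolated with probability at least
$$Q(\mathcal E)\prod_{j\in R}\big(1-(N_j-1)q_j\big)\ge Q(\mathcal E)\,2^{-|R|}.$$

Now consider the problem in which all copies are available, each with the weight of its original. The solution for an isolated choice minimizes this problem, and every minimizer vanishes on the copies that this choice omits. So at most one choice is isolated. Summing over the $\prod_jN_j$ choices gives
$$Q(\mathcal E)\le\prod_{j\in R}4q_j.$$

The true conditional law $P$ of $X_R$ is that of Gaussian columns conditioned on the sum over $H$. It differs from $Q$ only in that $|R|^{-1/2}\sum_{j\in R}X_j$ has covariance $(1-\delta)I_n$, where $\delta=|R|/|H|\le3/L^3$. A Gaussian integral gives
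$$E_Q\Big(\frac{dP}{dQ}\Big)^L=\Big[(1-\delta)^{L-1}\big(1+(L-1)\delta\big)\Big]^{-n/2}\le e^{nL^2\delta^2/2}.$$
By Hölder's inequality, $P(\mathcal E)\le Q(\mathcal E)^{1-1/L}e^{nL\delta^2/2}$. The lemma follows because $q_j^{-1/L}\le e$ and $nL\delta^2/2\le6|R|/L$. ∎

### C.3 Two Ways to Find a Group

With probability tending to one, $\|y\|\le\sqrt k(\sqrt n+k^{1/4})$ and $\|X_S\|_{\rm op}\le2(\sqrt n+\sqrt k)$. These bounds imply
$$\Big\|\sum_{j\in H}X_j\Big\|\le\mu|H|\quad\text{for all }H\subset S\text{ with }|S\setminus H|\le2k/L^3.\tag{14}$$
Let $\mathcal G$ be the event that (14) and the conclusion of Lemma 6 hold, and that at most $M$ variables enter.

A true group is *closed* at step $t$ if it has not been heavy at any step up to and including $t$, and none of its variables entered before $t$. Otherwise it is *open*. At each step we check two conditions, in this order.

**(a)** After the weights are chosen: at least $r$ true groups have so far been heavy at a step before which none of their variables had entered.

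**(b)** After the step is carried out: at least $r$ variables have so far entered from true groups that were closed at the time.

If neither condition ever holds, the entrants meet at most $2(r-1)\le2s/L^3$ true groups. This is conclusion 1 of the theorem.

Otherwise, let $t^*$ be the first step at which one of them holds. We show that each of the two cases, intersected with $\mathcal G$, has probability $o(1)$.

### C.4 Condition (b) Is Unlikely to Come First

Condition on $S$. A *scenario* is a sequence $(R_1,\dots,R_t)$ of subsets of $S$. It defines a simulated run as follows. At step $t'$, let $H_{t'}$ be the union of the true groups that have not been heavy in the simulation up to and including that step, and that meet no earlier set of the scenario. The step is carried out with the columns in $H_{t'}\setminus R_{t'}$ deleted.

The scenario is *valid* if at every step $t'\le t$:

- $|S\setminus H_{t'}|\le2k/L^3$ and $\|\sum_{j\in H_{t'}}X_j\|\le\mu|H_{t'}|$;
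- $R_{t'}\subset H_{t'}$ and $|R_{t'}|\le r$;
- all of $R_{t'}$ enters and the certificate is small.

Fix $R_1,\dots,R_{t-1}$ and a set $H$. The event that this prefix is valid and $H_t=H$ is determined by $y$ and $X_{H^c}$, because the simulation has used no other columns. On that event, the same is true of the choice of step $t$. So Lemma 7 applies to each possible $R_t$.

No group in $H_t$ is heavy, so $\sum_{j\in H_t}q_j\le s\Theta^{-2}$. Let $Z_t$ be the sum of $\Theta^{|R_1|+\dots+|R_t|}$ over the valid scenarios of length $t$, with $Z_0=1$. Since $\prod_{j\in H_t}(1+12\Theta q_j)\le e^{12s/\Theta}$, we obtain
$$EZ_t\le e^{12s/\Theta}\,EZ_{t-1}.$$
Because $Ts/\Theta=o(r)$, the probability that some valid scenario has total size $r$ is at most
$$T\,\Theta^{-r}e^{12Ts/\Theta}\le T(e/\Theta)^r=o(1).\tag{15}$$

It remains to construct such a scenario when (b) comes first and $\mathcal G$ holds. For $t<t^*$, let $R_t$ be the actual set of entrants from closed groups. By (F1), the simulation reproduces the actual run up to the choice of step $t^*$. Put $r'=r-\sum_{t<t^*}|R_t|\ge1$. At least $r'$ variables of $H=H_{t^*}$ enter at step $t^*$. If it is a threshold step, let $R_{t^*}$ consist of any $r'$ of them.

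If it is a solve step, take the best vector among those with at most $r'$ nonzero entries in $H$, comparing first by objective and then by the tie rule. Let $R$ be its support in $H$. This vector is the solution when $H\setminus R$ is deleted. We claim that $|R|=r'$ almost surely.

Suppose $|R|<r'$. Then restoring any one deleted column does not lower the objective. The certificate is unique, using (F2) in the case of basis pursuit. It therefore satisfies $|\langle X_j,\nu\rangle|\le\lambda_j$ for every $j\in H\setminus R$.

Equality has probability zero in each of the finitely many scenarios. Indeed, given $y$ and the available columns, each deleted column is a nondegenerate Gaussian vector, since $|H\setminus R|\ge2$. By (F1), the actual solution then uses fewer than $r'$ variables of $H$, which is a contradiction.

So we may take $R_{t^*}=R$. At most $2(r-1)$ true groups are open at each step of this scenario, and its weights are those of the actual run. It is therefore valid, by (14) and Lemma 6. Thus (15) bounds the probability of this case.

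### C.5 Condition (a) Is Unlikely to Come First

Generate the data from three independent objects: a standard Gaussian $n\times p$ matrix $X^0$, standard Gaussian $n\times m$ blocks $Y_1,\dots,Y_s$, and distinct uniformly random group positions $\pi(1),\dots,\pi(s)$. Form $X$ by writing $Y_a$ over group $\pi(a)$ of $X^0$, for each $a$. Then $y$ depends only on the blocks. The overwritten columns of $X^0$ are independent of $(X,\pi)$.

Call a true group *disturbed* at a step $t<t^*$ if it is closed at that step and one of its overwritten columns satisfies $|\langle X^0_j,\nu\rangle|\ge\lambda_j$. On $\mathcal G$, (13) shows that the expected number of disturbed groups, given $(X,\pi)$, is at most $Ts\Theta^{-2}=o(r)$. By Markov's inequality, we may assume that fewer than $r/2$ groups are disturbed.

Suppose (a) comes first. Let $t_a$ be the first step before $t^*$ at which group $\pi(a)$ is heavy, is disturbed, or has an entrant. If there is no such step, put $t_a=t^*$ when the group is heavy at $t^*$, and $t_a=\infty$ otherwise.

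There is a set $B$ of $\lceil r/2\rceil$ labels $a$ for which $\pi(a)$ is heavy at step $t_a$. Outside $B$, reset every value $t_a=t^*$ to $\infty$. At most $4r$ labels now have finite times. Since $s\le rL^3$, the number of possible patterns $((t_a),B)$ is at most
$$(2eTL^3)^{4r}=\Theta^{o(r)}.$$

For any fixed pattern, define a hybrid run. Its step $t$ uses the matrix $X^0$ with only the blocks having $t_a\le t$ written in.

For the pattern that actually occurs, the hybrid run agrees with the actual run through step $t^*-1$. Indeed, at each such step it replaces columns that do not enter by columns that satisfy the certificate inequality strictly, so (F1) applies. The two runs therefore have the same heavy groups through step $t^*$.

For a fixed pattern, condition on $X^0$ and the blocks. The weights at step $t$ of the hybrid run depend on $\pi$ only through the positions with $t_a<t$. Reveal the positions in order of $t_a$. Each label in $B$ lands in a group that is heavy at its step with conditional probability at most
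$$\frac{G/\Theta}{G-s}\le\frac2\Theta.$$
A union bound over the patterns gives $\Theta^{o(r)}(2/\Theta)^{r/2}=o(1)$. This proves conclusion 1.

### C.6 Arbitrary Final Estimators

Append one threshold step with a fixed unit vector $\nu$. Give weight $p^{-2}$ to the $\lceil kL\rceil$ largest entries of $|\hat\beta|$, and weight $p$ to all others. With probability tending to one, exactly the first set enters at this step.

The budget for entries is now at most $2ML$, which changes $\mu_M$ by $o(1)$. So conclusion 1 applies to the extended procedure, with smaller $c$ and $\epsilon$. Hence at most $2k/L^3$ of these largest entries lie in $S$. Every other entry has absolute value at most $\|\hat\beta\|/\sqrt{kL}$. Therefore
$$|\langle\hat\beta,\mathbf 1_S\rangle|\le\Big(\sqrt{2/L^3}+\sqrt{1/L}\Big)\,\|\hat\beta\|\,\sqrt k,$$
which is conclusion 2. ∎
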